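# Proportion recovery in contamination mixtures: from translations to incompressible deformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe an i.i.d. sample with density $f=(1-\lambda)\phi+\lambda\,\phi\circ T$, where $\phi$ is known and $T$ is an unknown volume-preserving map of $\mathbb R^d$. Although $T$ is an infinite-dimensional parameter, $\lambda$ is identifiable whenever $f\ne\phi$. We determine the minimax rate for $\lambda$ when $T$ has $s$ bounded derivatives, allowing both the proportion and the deformation to vanish with $n$. The rate known for translations persists over the whole parameter range if and only if $s\ge d/4$. For $s>d/4$, we also identify the semiparametric information bound and construct an estimator that attains it.

**Keywords:** contamination mixture, volume-preserving map, quadratic functional, minimax rate, semiparametric efficiency.

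## 1. Introduction

A contamination mixture describes a population in which a known density $\phi$ has been partly replaced by another one:
$$f=(1-\lambda)\phi+\lambda g .$$
The proportion $\lambda$ is usually the quantity of interest. It cannot be identified without a restriction on $g$, since $g$ may itself contain a multiple of $\phi$.

Several nonparametric restrictions have been studied. The most common is irreducibility, $\operatorname{ess\,inf} g/\phi=0$ [5, 13]. In [16], it is replaced by side information on the posterior class probability. Other works assume that $g$ is symmetric [6] or satisfies linear moment constraints [1].

The behaviour of $\lambda$ when the two components merge has been described for parametric families. Gadat, Kahn, Marteau and Maugis-Rabusseau [8] take $g=\phi(\cdot-\mu)$ and minimize an $\mathbb L^2$ contrast over a grid. For bounded $\mu$ and $\sqrt n\lambda\|\mu\|^2\gg\log n$, they obtain
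$$\mathbb E\big[\|\mu\|^4(\hat\lambda-\lambda)^2\big]\lesssim \frac{\log^2n}{n},\tag{1.1}$$
and they show that this is optimal up to the logarithm. Do, Nguyen, Nguyen and Ho [7] extend this analysis to finite-dimensional families with location and matrix parameters.

We ask how much of (1.1) is due to the contamination being a translation. The refined Cauchy–Schwarz inequality behind it [8, Appendix B] exploits the fact that all translates of $\phi$ lie on one sphere of $\mathbb L^2$. This remains true of $g=\phi\circ T$ for every map $T$ that preserves Lebesgue measure. Such a model describes a population of which a fraction has been carried by an unknown rigid motion, shear or incompressible flow. It is not covered by the restrictions above. For instance, a compactly supported deformation of a Gaussian density is never irreducible.

Writing $\Delta_T=\|\phi\circ T-\phi\|_2$, which plays the role of $\|\mu\|$, we prove the following.

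- The proportion is identifiable for every density $\phi$ and every measurable volume-preserving $T$ that changes it.
- One explicit estimator, which uses no information on $T$, satisfies $\Delta_T^2|\hat\lambda-\lambda|\lesssim n^{-1/2}$ with any prescribed probability, as soon as $\phi\circ T-\phi$ has Sobolev smoothness above $d/4$.
- Let $d\ge2$ and let $\phi$ be smooth. If $\lambda\asymp\ell$, $\|T-\mathrm{id}\|_{C^s}\le L$ and $\Delta_T\ge\Delta$, the minimax rate is
$$r_n=\ell\wedge\frac1{\Delta^2}\left(\frac1{\sqrt n}+\ell L^2\,(n\ell^2L^2)^{-\frac{4s}{4s+d}}\right).\tag{1.2}$$
- When the level sets of $\phi$ are connected, the efficient information for $\lambda$ is the information carried by the scalar variable $g(X)$. It is attained when $s>d/4$.

The threshold $d/4$ is familiar from the estimation of integral functionals [3, 4, 10], and our upper bounds use the tools of that theory. Its lower bounds do not apply here, because the usual random bumps take $g$ out of the model. Indeed, $g$ satisfies the infinitely many constraints
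$$\int\Psi(g)=\int\Psi(\phi)\qquad\text{for every }\Psi,\tag{1.3}$$
known in hydrodynamics as Casimir invariants [2]. We therefore construct a random incompressible deformation whose average effect is *exactly* a change of proportion. It follows that the single invariant $\Psi(u)=u^2$ already gives the optimal rate. The others can only improve the constant.

Section 2 treats identifiability and gives an oracle inequality. Upper bounds are stated in Section 3 and lower bounds in Section 4, followed by a discussion in Section 5. The upper bounds are proved in Section 6. Appendix A contains technical results and Appendix B the proofs of the lower bounds.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\mathbb L^p(\mathbb R^d)$ norm and $\langle\cdot,\cdot\rangle$ for the $\mathbb L^2$ product. The Sobolev spaces are $H^s$ and $W^{s,p}$, and $\|u\|_{C^s}=\max_{|\gamma|\le s}\sup_x\|\partial^\gamma u(x)\|$. The law of one observation is $P$ and the empirical measure is $P_n$. The relations $\lesssim$ and $\asymp$ hold up to positive constants, and $c,C$ may change from line to line.

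## 2. A preliminary result on the $\mathbb L^2$ geometry

### 2.1. Statistical setting and identifiability

A measurable map $T:\mathbb R^d\to\mathbb R^d$ is *volume-preserving* if $|T^{-1}(A)|=|A|$ for every Borel set $A$. Then $\phi_T=\phi\circ T$ is a density and satisfies (1.3). We observe $X_1,\dots,X_n$, with $n\ge2$, i.i.d. with density
$$f=f_{\lambda,T}=(1-\lambda)\phi+\lambda\phi_T,\qquad\lambda\in(0,1].$$
The model of [8] corresponds to $T(x)=x-\mu$.

**Proposition 2.1.** *Let $\phi$ be any density. If $f_{\lambda,T}=f_{\lambda',T'}\neq\phi$, then $\lambda=\lambda'$ and $\phi_T=\phi_{T'}$. If moreover $\phi\in\mathbb L^2$, then*
$$Q:=\|f-\phi\|_2^2=\lambda^2\Delta_T^2,\qquad D:=2\langle\phi,\phi-f\rangle=\lambda\Delta_T^2,\qquad\lambda=Q/D.\tag{2.1}$$

The proof is in Appendix A.1. The first assertion reflects the classical fact that rearrangements of a function are extreme points of their convex hull [14]. The map $T$ itself is not identifiable, since motions along the level sets of $\phi$ are invisible.

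### 2.2. Estimation strategy and oracle inequality

Assume that $B=\|\phi\|_\infty<\infty$, so that $f\le B$. We estimate $D$ by
$$\hat D=2\|\phi\|_2^2-\frac2n\sum_{i=1}^n\phi(X_i).$$
Let $\Pi_R$ be the orthogonal projection onto frequencies in $[-\pi R,\pi R]^d$. It is the convolution with $K_R(x)=\prod_j\sin(\pi Rx_j)/(\pi x_j)$. We have $\|K_R\|_2^2=R^d$ and $\|u-\Pi_Ru\|_2\le R^{-s}\|u\|_{H^s}$. Set
$$\hat Q_R=\frac1{n(n-1)}\sum_{i\ne j}\big\langle K_R(\cdot-X_i)-\Pi_R\phi,\ K_R(\cdot-X_j)-\Pi_R\phi\big\rangle .$$

The bias of $\hat Q_R$ is nonpositive, so $R$ can be selected by penalized maximization, an idea due to Laurent and Massart [12, 11]. Fix $\alpha\in(0,1)$, a countable set $\mathcal M\subset[1,\infty)$, and weights $w_R>0$ with $\sum_{R\in\mathcal M}w_R\le1$. Define
$$\operatorname{pen}(R)=\frac4n\left(\sqrt{\frac{BR^d}{\alpha w_R}}+\frac B{\alpha w_R}\right),\qquad\hat Q=\sup_{R\in\mathcal M}\big\{\hat Q_R-\operatorname{pen}(R)\big\}.$$
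Our estimator is
$$\hat\lambda=\begin{cases}0\vee(\hat Q/\hat D)\wedge1&\text{if }\hat D>4B/\sqrt{\alpha n},\\0&\text{otherwise.}\end{cases}\tag{2.2}$$

**Theorem 2.1.** *For every $\lambda\in(0,1]$ and every volume-preserving $T$, with probability at least $1-\alpha$,*
$$\Delta_T^2|\hat\lambda-\lambda|\le\frac{12B}{\sqrt{\alpha n}}+3\cdot\mathbf 1_{\{\lambda\sqrt n\ge1\}}\inf_{R\in\mathcal M}\left\{\lambda\|(I-\Pi_R)(\phi_T-\phi)\|_2^2+\frac{\operatorname{pen}(R)}\lambda\right\}.$$

No smoothness is required at this stage. The proof is in Section 6.1.

## 3. Estimation of the proportion

### 3.1. Baseline assumptions

**Assumption $(\mathbf H_S)$.** *The density $\phi$ belongs to $H^k$ for every $k$.*

Such a density is smooth, bounded and tends to $0$ at infinity. The next assumption is only used for the information bound.

**Assumption $(\mathbf H_C)$.** *The density $\phi$ is positive, $\nabla\phi\ne0$ almost everywhere, and $\{\phi=t\}$ is connected for almost every $t$.*

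Gaussian and multivariate Student densities satisfy both assumptions when $d\ge2$.

For an integer $s\ge1$, let $\mathcal T_s(L)$ be the set of volume-preserving $C^s$ diffeomorphisms with $\|T-\mathrm{id}\|_{C^s}\le L$, and let $\mathcal T_s=\bigcup_L\mathcal T_s(L)$. The translation by $\mu$ belongs to $\mathcal T_s(\|\mu\|)$ for every $s$.

### 3.2. Rates of convergence

We first consider an estimator that depends only on $\phi$ and $\alpha$.

**Theorem 3.1.** *Let $\phi$ be bounded, and define $\hat\lambda$ by (2.2) with $\mathcal M=\{2^j:j\ge0\}$ and $w_{2^j}=1/((j+1)(j+2))$. For every real $s>d/4$ and every $M>0$, there is $C=C(B,d,s,M,\alpha)$ such that*
$$\mathbb P\Big(\Delta_T^2\,|\hat\lambda-\lambda|\le C/\sqrt n\Big)\ge1-\alpha$$
*for all $n\ge 2$, all $\lambda\in(0,1]$ and all volume-preserving $T$ with $\|\phi_T-\phi\|_{H^s}\le M$.*

For bounded translations, $\Delta_T\asymp\|\mu\|$ [8, Proposition A.1]. Theorem 3.1 thus gives the rate (1.1), in probability and without the logarithm, over an infinite-dimensional class.

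To cover all smoothness levels, we introduce
$$\Theta=\Theta_s(\ell,\Delta,L)=\big\{(\lambda,T):\ \ell/2\le\lambda\le\ell,\ \ T\in\mathcal T_s(L),\ \ \Delta_T\ge\Delta\big\}$$
and the minimax error
$$\mathcal R_n=\inf\Big\{r>0:\ \text{some estimator }\hat\lambda\text{ satisfies }\sup_\Theta\mathbb P(|\hat\lambda-\lambda|>r)\le1/4\Big\}.$$

**Theorem 3.2.** *Assume $(\mathbf H_S)$, and fix an integer $s\ge1$ and $M>0$. There is $C=C(\phi,s,M)$ such that $\mathcal R_n\le Cr_n$ for all $n\ge2$, $\ell\in(0,1]$ and $0<\Delta\le L\le M$, where $r_n$ is given by (1.2).*

Both theorems are proved in Section 6.2.

### 3.3. An efficient estimator

We now fix $\lambda\in(0,1)$ and $g=\phi_T\ne\phi$. If $g$ were known, the score for $\lambda$ would be the bounded function $\sigma=(g-\phi)/f$. Define
$$\bar\sigma(X)=\mathbb E[\sigma(X)\mid g(X)],\qquad I^\star=\mathbb E[\bar\sigma(X)^2].\tag{3.1}$$
Thus $I^\star$ is the Fisher information for $\lambda$ in the law of $g(X)$, with $g$ held fixed. It is positive because $\mathbb E[\sigma(X)g(X)]=\Delta_T^2/2$.

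**Theorem 3.3.** *Assume $(\mathbf H_S)$ and let $s>d/4$ be an integer. There is an estimator $\check\lambda$, depending only on $\phi$ and $s$, such that for every $\lambda\in(0,1)$ and $T\in\mathcal T_s$ with $\phi_T\ne\phi$,*
$$\sqrt n(\check\lambda-\lambda)=\frac1{I^\star\sqrt n}\sum_{i=1}^n\bar\sigma(X_i)+o_P(1)\ \Longrightarrow\ \mathcal N(0,1/I^\star).$$

This estimator learns from the data which of the invariants (1.3) to use. It is constructed in Section 6.3.

## 4. Lower bounds

### 4.1. Fixed contamination

The variance in Theorem 3.3 cannot be improved.

**Theorem 4.1.** *Let $d\ge2$ and assume $(\mathbf H_S)$ and $(\mathbf H_C)$. Let $s\ge1$, $\lambda\in(0,1)$ and $T\in\mathcal T_s$ with $\phi_T\ne\phi$. For every $\epsilon>0$, there is a path $(T_t)$ in $\mathcal T_s$ with $T_0=T$ such that every sequence of estimators satisfies*
$$\lim_{C\to\infty}\liminf_{n\to\infty}\sup_{|t|\le C/\sqrt n}n\,\mathbb E_{\lambda+t,T_t}\big[(\hat\lambda_n-\lambda-t)^2\big]\ge\frac1{I^\star+\epsilon}.$$

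The proof is in Appendix B.1.

### 4.2. Weak or rough contamination

In the next result, $\ell$, $\Delta$ and $L$ may all depend on $n$.

**Theorem 4.2.** *Let $d\ge2$, assume $(\mathbf H_S)$, and fix an integer $s\ge1$ and $M>0$. There are constants $c,c_0\in(0,1)$, depending only on $(\phi,s,M)$, such that*
$$\mathcal R_n\ge c\,r_n\qquad\text{for all } n\ge2,\ \ \ell\in(0,1],\ \ L\le M,\ \ 0<\Delta\le c_0L.$$

The proof is in Appendix B.2. Some condition of the form $\Delta\lesssim L$ is needed for $\Theta$ to be nonempty, by Lemma A.1.

Together with Theorem 3.2, this gives $\mathcal R_n\asymp r_n$ for *every* baseline satisfying $(\mathbf H_S)$. Two cases are worth stating.

- For fixed $\ell,\Delta,L$, the rate is $n^{-1/2}\vee n^{-4s/(4s+d)}$. With $C^1$ deformations, the parametric rate is attainable if and only if $d\le4$.
- Suppose that $L\asymp\Delta$, as for a small translation. Then $\mathcal R_n/\ell\to0$ if and only if $\sqrt n\,\ell\Delta^2\to\infty$, whatever $s$ and $d$. This is the consistency threshold found in [8].

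## 5. Discussion

### 5.1. The price of an unknown deformation

Let $\phi$ be the standard Gaussian density, let $d\ge2$, and suppose that the true map is the translation by $\mu$. For fixed $\lambda\in(0,1)$, the asymptotic variances behave as follows when $\mu\to0$.

| Model and estimator | Asymptotic variance |
|---|---|
| Translations, information bound | $2/\lVert\mu\rVert^4$ |
| Incompressible deformations, $\check\lambda$ | $2d/\lVert\mu\rVert^4$ |
| Incompressible deformations, $\hat Q_R/\hat D$ | $16\big((4/3)^{d/2}-1\big)/\lVert\mu\rVert^4$ |

To see this, put $Y=X-\mu$ and expand
$$1-\phi/g=\mu\cdot Y-\tfrac12\big((\mu\cdot Y)^2-\|\mu\|^2\big)+O\big(\|\mu\|^3e^{2\|Y\|}\big).$$
Since $f/g\ge\lambda$ and $f/g\to1$, dominated convergence allows the limits to be computed with $Y$ standard Gaussian. In the translation model, the nuisance scores remove the linear term, leaving an information equivalent to $\|\mu\|^4/2$. In (3.1), we average over spheres instead. This leaves $-\frac12\|\mu\|^2(\|Y\|^2/d-1)$, whose variance is $\|\mu\|^4/(2d)$. For the last line, (6.1) below shows that $\hat Q_R/\hat D$, with $R=n^{2/(4s+d)}$ and $s>d/4$, has asymptotic variance $4\operatorname{Var}(g(X))/\Delta_T^4$. This is a Gaussian integral.

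Enlarging the translations to all smooth incompressible maps therefore costs exactly a factor $d$ in sample size, in the weak-shift limit.

### 5.2. The role of incompressibility

Identifiability can fail as soon as dilations are allowed. If $\phi$ is uniform on $[0,1]$, contamination by the uniform law on $[1,2]$ in proportion $\lambda\le1/2$ coincides with contamination by the uniform law on $[0,2]$ in proportion $2\lambda$.

Formula (2.1) is nevertheless stable. For any density $g\in\mathbb L^2$ with $D\ne0$,
$$\frac QD=\lambda\,\frac{\|g-\phi\|_2^2}{\|g-\phi\|_2^2+\|\phi\|_2^2-\|g\|_2^2}.$$
If $g=|\det\nabla T|\,\phi\circ T$ for a diffeomorphism with Jacobian in $[1-\epsilon,1+\epsilon]$, the extra term in the denominator is at most $\epsilon\|\phi\|_2^2$ in absolute value. If $g$ is a mixture of incompressible deformations of $\phi$, then $\|g\|_2\le\|\phi\|_2$, and $Q/D$ is a lower bound for $\lambda$.

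## 6. Proofs of the upper bounds

### 6.1. Proof of Theorem 2.1

Put $u=f-\phi$, $b_R=\|u-\Pi_Ru\|_2^2$ and $Z=2(P_n-P)u$. The Hoeffding decomposition reads
$$\hat Q_R=Q-b_R+Z-2(P_n-P)(u-\Pi_Ru)+U_R,\tag{6.1}$$
where the degenerate part satisfies
$$\mathbb EU_R^2\le\frac2{n(n-1)}\,\mathbb EK_R(X_1-X_2)^2\le\frac{4BR^d}{n^2}.$$
Moreover, $\operatorname{Var}(P_nv)\le B\|v\|_2^2/n$ for $v\in\mathbb L^2$, and $\operatorname{Var}\hat D\le B^2/n$. By Chebyshev's inequality and a union bound, the following hold simultaneously for all $R\in\mathcal M$, with probability at least $1-\alpha$:
$$|\hat D-D|\le t:=\frac{2B}{\sqrt{\alpha n}},\qquad|Z|\le4\sqrt{\frac{BQ}{\alpha n}},\qquad|U_R|\le\frac4n\sqrt{\frac{BR^d}{\alpha w_R}},$$
$$2|(P_n-P)(u-\Pi_Ru)|\le4\sqrt{\frac{Bb_R}{n\alpha w_R}}\le b_R+\frac{4B}{n\alpha w_R}.$$
On this event, $\hat Q_R-\operatorname{pen}(R)-Q-Z$ lies in $[-2b_R-2\operatorname{pen}(R),\,0]$. Hence
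$$|\hat Q-Q|\le|Z|+2\inf_R\{b_R+\operatorname{pen}(R)\}.\tag{6.2}$$

If $\hat D\le2t$, then $\hat\lambda=0$ and $\Delta_T^2|\hat\lambda-\lambda|=D\le3t$.

If $\hat D>2t$, then $t<D\le\frac32\hat D$. Since $\Delta_T^2\le2\|\phi\|_2^2\le2B$, the inequality $D>t$ forces $\lambda\sqrt n\ge1$. Using $Q=\lambda D$, we get
$$\Delta_T^2|\hat\lambda-\lambda|\le\frac D\lambda\,\frac{|\hat Q-\lambda\hat D|}{\hat D}\le\frac32\left(t+\frac{|\hat Q-Q|}\lambda\right).$$
We conclude with (6.2), the bound $|Z|/\lambda\le4\sqrt2B/\sqrt{\alpha n}$, and $u=\lambda(\phi_T-\phi)$. ∎

### 6.2. Proofs of Theorems 3.1 and 3.2

For Theorem 3.1, we may assume $\lambda\sqrt n\ge1$. Since $2s>d/2$,
$$\operatorname{pen}(2^j)\lesssim(j+2)^22^{jd/2}/n\lesssim2^{2js}/n.$$
Choose $R\in\mathcal M$ with $R^{2s}\asymp\lambda\sqrt n$. The infimum in Theorem 2.1 is then at most a constant times $\lambda R^{-2s}+R^{2s}/(n\lambda)\asymp n^{-1/2}$.

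For Theorem 3.2, the constant estimator gives $\mathcal R_n\le\ell$. Put $N=n\ell^2L^2$. If $N<1$, then $r_n=\ell$ and we are done. Otherwise, apply Theorem 2.1 with $\alpha=1/4$, the single cutoff $R=N^{2/(4s+d)}$ and $w_R=1$. By Lemma A.1, the infimum is at most a constant times
$$\ell L^2R^{-2s}+\frac{R^{d/2}}{n\ell}=2\ell L^2N^{-4s/(4s+d)}.\qquad∎$$

### 6.3. Proof of Theorem 3.3

We combine a data-driven choice of $\Psi$ with the second-order expansion used in [4, 10].

**Pilot estimators.** Reserve the first $m=\lfloor n/\log n\rfloor$ observations. From them, compute $\tilde\lambda=\hat Q_R/\hat D$ with $R=m^{2/(4s+d)}$. By (6.1) and $s>d/4$, we have $\tilde\lambda-\lambda=O_P(m^{-1/2})$.

From the same observations, compute a kernel density estimator $\tilde f$ with bandwidth $m^{-1/(2s+d)}$. We use a $C_c^\infty$ kernel whose moments of orders $1,\dots,s-1$ vanish. Put $\epsilon_n=m^{-s/(2s+d)}$. By Lemma A.1, $f\in W^{s,p}$ for $2\le p<\infty$. Taylor's formula for the bias and Rosenthal's inequality for the stochastic term give, for each such $p$,
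$$\|\tilde f-f\|_p=O_P(\epsilon_n),\qquad\|\tilde f\|_{W^{s,p}}=O_P(1).\tag{6.3}$$
The same bounds hold for $\tilde g=\phi+(\tilde f-\phi)/\tilde\lambda$ as an estimator of $g$. Quantities that are undefined on an event of vanishing probability are defined arbitrarily there.

**Choice of the invariant.** Fix a sequence $(a_j)$ in $C_c^\infty(\mathbb R)$, with $a_j(0)=0$, that is dense in $\{a\in C[0,B]:a(0)=0\}$. Let
$$\mathcal A_n=\{a_j:\ j\le n,\ \|a_j\|_{C^{s+1}}\le\log n\}.$$
For $a\in\mathcal A_n$, set
$$\beta_a=\int a(g)(g-\phi),\qquad J_a=2\beta_a-\int a(g)^2f+\Big(\int a(g)f\Big)^2.$$
Since $\beta_a=\operatorname{Cov}_P(a(g),\bar\sigma)$, we have $J_a=I^\star-\operatorname{Var}_P(a(g)-\bar\sigma)$. Therefore $\max_{\mathcal A_n}J_a\to I^\star$.

Define $\tilde\beta_a$ and $\tilde J_a$ by replacing $(f,g)$ with $(\tilde f,\tilde g)$. The functions $a$ and $a^2$ vanish at $0$ and are $2\log^2n$-Lipschitz. By (6.3), both replacement errors are $O_P(\epsilon_n\log^2n)$, uniformly on $\mathcal A_n$. From now on, $a$ is a maximizer of $\tilde J_a$. It follows that, in probability,
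$$\operatorname{Var}_P\big(a(\tilde g)-\bar\sigma\big)\to0,\qquad\tilde\beta_a\to I^\star.\tag{6.4}$$

**Two expansions.** Put $\Psi(x)=\int_0^xa$ and
$$F=\int\Psi\big(\phi+(f-\phi)/\tilde\lambda\big)-\int\Psi(\phi).$$
The argument of $\Psi$ equals $g+(\lambda/\tilde\lambda-1)(g-\phi)$. Expanding around $g$ and using (1.3),
$$\tilde\lambda F=(\lambda-\tilde\lambda)\beta_a+O_P(m^{-1}\log n)=(\lambda-\tilde\lambda)\tilde\beta_a+o_P(n^{-1/2}).\tag{6.5}$$
The same argument also equals $\tilde g+v/\tilde\lambda$, where $v=f-\tilde f$. With $\omega=a'(\tilde g)$, expanding around $\tilde g$ gives
$$F=\int\Psi(\tilde g)-\int\Psi(\phi)+\frac1{\tilde\lambda}\int a(\tilde g)v+\frac1{2\tilde\lambda^2}\int\omega v^2+O_P(\epsilon_n^3\log n).\tag{6.6}$$
The remainder is $o_P(n^{-1/2})$ because $s>d/4$.

**Estimation of $F$.** Let $P'$ be the empirical measure of the remaining $n'=n-m$ observations. Define $\hat F$ from (6.6) by dropping the remainder, replacing $\int a(\tilde g)f$ with $P'a(\tilde g)$, and replacing $\int\omega v^2$ with
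$$\hat q=\frac1{n'(n'-1)}\sum_{\substack{i,j>m\\i\ne j}}\iint\omega(x)K_R(x-y)\,(\delta_{X_i}-\tilde f)(dx)\,(\delta_{X_j}-\tilde f)(dy),$$
where now $R=n^{2/(4s+d)}$.

Given the pilot sample, $\hat q$ has mean $\langle\omega v,\Pi_Rv\rangle$. Its bias is therefore at most $R^{-2s}\|\omega v\|_{H^s}\|v\|_{H^s}$. This is $O_P(R^{-2s}\log n)$ by the chain rule, Hölder's inequality and (6.3). The linear Hoeffding terms come from $\omega\Pi_Rv$ and $\Pi_R(\omega v)$, so the conditional variance is at most
$$C\log^2n\,\big(\|v\|_2^2/n+R^d/n^2\big).$$
The squared bias and the variance are both $o_P(1/n)$. Hence
$$\tilde\lambda\hat F=\tilde\lambda F+(P'-P)a(\tilde g)+o_P(n^{-1/2}).$$

Finally, set $\check\lambda=\tilde\lambda+\tilde\lambda\hat F/\tilde\beta_a$. By (6.5),
$$\check\lambda-\lambda=(P'-P)a(\tilde g)/\tilde\beta_a+o_P(n^{-1/2}).$$
The result follows from (6.4), the independence of the two subsamples, and $m/n\to0$. ∎

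## Appendix A. Technical results

### A.1. Proof of Proposition 2.1

Suppose that $\lambda<\lambda'$. Then $\phi_{T'}=(1-\lambda/\lambda')\phi+(\lambda/\lambda')\phi_T$ with $\phi_T\ne\phi$. The function $\Psi(u)=u/(1+u)$ is strictly concave and at most $u$. Thus $\int\Psi(\phi_{T'})>\int\Psi(\phi)$, which contradicts (1.3). By symmetry $\lambda=\lambda'$, and then $\phi_T=\phi_{T'}$.

Finally, $\|\phi_T\|_2=\|\phi\|_2$ gives $\Delta_T^2=2\langle\phi,\phi-\phi_T\rangle$, which is (2.1). ∎

### A.2. Smoothness of the deformed density

**Lemma A.1.** *Assume $(\mathbf H_S)$ and let $T\in\mathcal T_s(L)$ with $L\le M$. Then $\phi_T\in W^{s,p}$ for $2\le p<\infty$, and $\|\phi_T-\phi\|_{H^s}\le C(\phi,s,M)L$.*

*Proof.* For $|\gamma|\le s$, the chain rule gives
$$\partial^\gamma\phi_T=(\partial^\gamma\phi)\circ T+\sum_{1\le|\nu|\le s}p_\nu\cdot(\partial^\nu\phi)\circ T,$$
where each $p_\nu$ is a polynomial without constant term in the derivatives of $T-\mathrm{id}$. Thus $|p_\nu|\le CL$. Composition with $T$ preserves $\mathbb L^p$ norms. This proves the first claim and bounds the sum by $CL$ in $\mathbb L^2$.

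Next,
$$|\partial^\gamma\phi(T(x))-\partial^\gamma\phi(x)|\le L\sup_{\|y-x\|\le M}\|\nabla\partial^\gamma\phi(y)\|.$$
The supremum is square integrable in $x$, by the Sobolev embedding on balls and Fubini's theorem. ∎

### A.3. Straightening the baseline

**Lemma A.2.** *Let $d\ge2$, let $\phi$ be smooth and suppose $\nabla\phi(x_0)\ne0$. There is a smooth volume-preserving diffeomorphism $\Gamma$, from a neighbourhood of $0$ onto a neighbourhood of $x_0$, such that $\phi(\Gamma(y))=\phi(x_0)+y_1$.*

*Proof.* We may assume that $x_0=0$ and $\partial_1\phi(0)\ne0$. Then $u=(\phi(x)-\phi(0),x_2,\dots,x_d)$ is a system of local coordinates, and $dx=j(u)\,du$ with $j$ smooth and positive. Set $y_2=\int_0^{u_2}j(u_1,t,u_3,\dots,u_d)\,dt$, and $y_i=u_i$ for $i\ne2$. Then $dy=j(u)\,du=dx$. ∎

## Appendix B. Proofs of the lower bounds

### B.1. Proof of Theorem 4.1

Let $V$ be a smooth, compactly supported, divergence-free vector field with flow $\Phi_t$. Put $T_t=\Phi_t\circ T\in\mathcal T_s$. Since $f$ is bounded below on compact sets, the ratio $f_{\lambda+t,T_t}/f$ has two uniformly bounded derivatives in $t$ near $0$. This submodel is therefore differentiable in quadratic mean, with score
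$$\sigma+\sigma_V,\qquad\sigma_V=\lambda\,\frac{(V\cdot\nabla\phi)\circ T}f.$$

We claim that every $u\in\mathbb L^2(P)$ orthogonal to all the $\sigma_V$ is a function of $g$. The function $w=u\circ T^{-1}$ is locally square integrable and satisfies $\int w\,V\cdot\nabla\phi=0$ for all $V$. Cover $\{\nabla\phi\ne0\}$ by countably many charts $O_k$ from Lemma A.2, each the image of an open cube. In such a chart, take $V=(\partial_j\psi)e_1-(\partial_1\psi)e_j$, with $j\ge2$ and $\psi$ a test function. This gives $\int(w\circ\Gamma)\,\partial_j\psi=0$. Hence $w=a_k(\phi)$ almost everywhere on $O_k$, for some function $a_k$.

By Fubini's theorem, $a_k(t)=a_l(t)$ for almost every $t\in\phi(O_k\cap O_l)$. By Sard's theorem and $(\mathbf H_C)$, almost every level set is connected and covered by the charts. So for almost every $t$, the value $a_k(t)$ is the same for all charts meeting $\{\phi=t\}$. Since $\nabla\phi\ne0$ almost everywhere, the exceptional levels fill a null set, and the claim follows.

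By (3.1), $\sigma-\bar\sigma$ is orthogonal to all functions of $g$. By the claim, it lies in the closure of the linear space $\{\sigma_V\}$. We can thus choose $V$ with $P(\sigma+\sigma_V)^2\le I^\star+\epsilon$. This information is nonzero, because $P(\sigma_Vg)=0$ and $P(\sigma g)>0$. The local asymptotic minimax theorem [15, Theorem 8.11] bounds the limiting quadratic risk in this submodel from below by its inverse Fisher information. ∎

### B.2. Proof of Theorem 4.2

**Step 1: reduction to testing.** We compare $\lambda_0=(1-\delta)\ell$ with $\lambda_1=\ell$, where $0<\delta\le1/2$. Suppose that $(\lambda_0,T_0)$ and $(\lambda_1,T_1)$ lie in $\Theta$, where $T_1$ may be random, and call their densities $f_0$ and $f_1$. Put $v=f_1-f_0$ and let $v'$ be an independent copy of $v$. The second-moment method [9] gives
$$1+\chi^2\big(\mathbb Ef_1^{\otimes n},f_0^{\otimes n}\big)=\mathbb E\Big(1+\int\frac{vv'}{f_0}\Big)^n\le\mathbb E\exp\Big(n\int\frac{vv'}{f_0}\Big).\tag{B.1}$$
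If the right-hand side is at most $3/2$, the total variation distance is below $1/2$, and therefore $\mathcal R_n\ge\ell\delta/2$.

Put $\Delta'=C_1\Delta$. We will first take $C_1$ large, and then $c_0$ and a parameter $\epsilon$ small. The constants $c,C$ in the estimates below do not depend on these three choices.

**Step 2: twists.** Choose $x_0$ with $\nabla\phi(x_0)\ne0$, so that $\phi(x_0)>0$. Apply Lemma A.2, and fix a closed ball $\mathbb B$ in the chart, centred at $0$, with radius $r_0\le1\wedge\phi(x_0)/2$.

Let $S$ be a volume-preserving diffeomorphism of $\mathbb B$ that equals the identity near the boundary. It defines $T=\Gamma\circ S\circ\Gamma^{-1}$, extended by the identity. If $\|S-\mathrm{id}\|_{C^s}\le1$, the chain rule gives $\|T-\mathrm{id}\|_{C^s}\le C\|S-\mathrm{id}\|_{C^s}$. In the chart, $\phi_T-\phi$ is the first coordinate of $S(y)-y$, and all mixture densities are at least $\phi(x_0)/2$. Outside $\Gamma(\mathbb B)$, they equal $\phi$. From now on we work in the chart.

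Write $z=y_1+iy_2$ and $r=\|y\|$. Fix a nonzero smooth function $\rho$, with values in $[0,1]$ and support in $[r_0/3,2r_0/3]$. For a smooth real function $\vartheta$ supported in this interval, the twist
$$S_\vartheta(y)=\big(ze^{i\vartheta(r)},y_3,\dots,y_d\big)$$
preserves volume. When $\|\vartheta\|_{C^s}$ is small, the associated map $T$ satisfies
$$\phi_T-\phi=\operatorname{Re}\big[z(e^{i\vartheta}-1)\big],\quad\Delta_T^2=2\int|z|^2\sin^2\frac\vartheta2\,dy,\quad\|T-\mathrm{id}\|_{C^s}\le C\|\vartheta\|_{C^s}.\tag{B.2}$$

**Step 3: the parametric term.** Take the twists $\vartheta_0=\Delta'\rho$ and $\vartheta_1=(1-\delta)\vartheta_0$. By (B.2), $\Delta_{T_j}\ge c\Delta'\ge\Delta$ and $\|T_j-\mathrm{id}\|_{C^s}\le C\Delta'\le L$. The elementary inequality
$$\big|e^{i(1-\delta)\vartheta}-1-(1-\delta)(e^{i\vartheta}-1)\big|\le\delta\vartheta^2/2$$
gives $|v|\le C\ell\delta\Delta'^2$. With $\delta=\epsilon\min\{1,(\ell\Delta'^2\sqrt n)^{-1}\}$, Step 1 yields
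$$\mathcal R_n\gtrsim\ell\wedge\frac1{\Delta^2\sqrt n}.\tag{B.3}$$

Put $N=n\ell^2L^2$ and $h=N^{-2/(4s+d)}$. The bound (B.3) already proves the theorem in two cases.

- If $h>r_0/6$, then $N$ is bounded, and $1/(\Delta^2\sqrt n)=\ell L/(\Delta^2\sqrt N)\gtrsim\ell$.
- If $h\le r_0/6$ and $d\le4s$, then $N\ge1$, and $\ell L^2N^{-4s/(4s+d)}\le L/\sqrt n$.

We may therefore assume that $h\le r_0/6$ and $d>4s$. In particular $d\ge5$. We now set
$$\delta=\epsilon^2\min\{1,\ L^2h^{2s}/\Delta'^2\},\qquad\eta=\Delta'\sqrt\delta,\qquad\tau=\eta/h.$$
Then $\eta\le\epsilon\Delta'$, $\eta\le\epsilon Lh^s$ and $\tau\le\epsilon M\le1$.

**Step 4: a random stirring.** Draw a Poisson process of intensity $h^{-d}$ on $\mathbb R^d$. Mark each point $\xi$ independently with a uniformly distributed oriented plane $E_\xi\subset\xi^\perp$. Keep the points that have no other point within distance $2h$, as in Matérn's hard-core process. The balls of radius $h$ around the kept points are disjoint.

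Fix a nonzero smooth radial function $\kappa$, with values in $[0,1]$ and support in the open unit ball. On the ball around a kept point $\xi$, define $W(y)$ by rotating $y$ in the plane $E_\xi$ through the angle
$$\tau\rho(\|y\|)\,\kappa\big((y-\xi)/h\big).$$
Elsewhere, set $W(y)=y$.

A rotation in $E_\xi$ fixes both $0$ and $\xi$. It therefore preserves $\|y\|$, $\|y-\xi\|$ and the angle above. Thus $W$ is a smooth volume-preserving diffeomorphism that preserves every sphere centred at $0$. It is the identity wherever $\rho(\|y\|)=0$. On each ball, $W(y)-y$ is the rotation minus the identity, applied to $y-\xi$. Consequently,
$$\|W(y)-y\|\le\eta,\qquad\|W-\mathrm{id}\|_{C^s}\le C\eta h^{-s}\le C\epsilon L.\tag{B.4}$$

The law of $W$ is invariant under conjugation by orthogonal matrices. Hence $\mathbb EW(y)$ is fixed by every orthogonal matrix that fixes $y$, and
$$\mathbb EW(y)=A(r)\,y\tag{B.5}$$
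for a scalar function $A$. Since $\|W(y)\|=r$, we have $2r^2(1-A(r))=\mathbb E\|W(y)-y\|^2$. In particular $7/8\le A\le1$.

We compute this expectation by the Mecke formula. A point inserted at $\xi$ is kept with probability $p=e^{-|\{\|x\|\le2\}|}$. Given $\xi$, projection onto $E_\xi$ retains on average a fraction $2/(d-1)$ of the squared norm of a vector of $\xi^\perp$. Substituting $\xi=y-hu$, we obtain
$$1-A(r)=\eta^2\rho(r)^2\,H\big(r,\tau\rho(r),h\big),\tag{B.6}$$
where
$$H(r,t,h)=\frac{4p}{(d-1)r^2}\int\frac{\sin^2(t\kappa(u)/2)}{t^2}\,\big\|\operatorname{pr}_{(re_1-hu)^\perp}u\big\|^2\,du.$$
Extended by continuity at $t=0$, the function $H$ is smooth and positive on the compact set $[r_0/4,r_0]\times[0,1]\times[0,r_0/6]$. On $[r_0/4,r_0]$, the function $r\mapsto H(r,\tau\rho(r),h)$ is therefore bounded below, and its derivatives and those of $A$ are bounded, uniformly in $\tau$ and $h$.

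**Step 5: exact matching.** By (B.5), stirring moves the average of the complex multiplier in (B.2) from the unit circle into the disc. We choose two twists so that it lands on the chord from $1$ to $e^{i\vartheta_0}$. Define the small angle $\vartheta_0$, zero outside the support of $\rho$, by
$$\sin\frac{\vartheta_0(r)}2=\frac{\Delta'\rho(r)}2\sqrt{\frac{(1+A(r))\,H(r,\tau\rho(r),h)}{1-\delta}}.$$
By (B.6) and $\eta^2=\delta\Delta'^2$,
$$\big|\delta+(1-\delta)e^{i\vartheta_0}\big|^2=1-4\delta(1-\delta)\sin^2\frac{\vartheta_0}2=A^2.$$
Let $\vartheta_1$ be the principal argument of $\delta+(1-\delta)e^{i\vartheta_0}$. Then
$$Ae^{i\vartheta_1}-1=(1-\delta)(e^{i\vartheta_0}-1).\tag{B.7}$$
By Step 4, both angles are smooth, with $C^s$ norm at most $C\Delta'$.

Let $T_0$ correspond to $S_{\vartheta_0}$, and $T_1$ to $S_{\vartheta_1}\circ W$. Since $W$ preserves $r$, equations (B.5) and (B.7) give
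$$\mathbb Ef_1-\phi=\ell\operatorname{Re}\big[z(Ae^{i\vartheta_1}-1)\big]=(1-\delta)\ell\operatorname{Re}\big[z(e^{i\vartheta_0}-1)\big]=f_0-\phi.$$
Hence $\mathbb Ev=0$ pointwise, and $|v|\le\ell\|W-\mathbb EW\|\le2\ell\eta$.

Both pairs belong to $\Theta$, for every realization of $W$. Indeed, (B.2) and (B.4) give $\|T_j-\mathrm{id}\|_{C^s}\le C(\Delta'+\epsilon L)\le L$. Moreover $\Delta_{T_0}\ge c\Delta'$, and
$$\Delta_{T_1}\ge(1-\delta)\Delta_{T_0}-C\eta\ge(c/2-C\epsilon)\Delta'\ge\Delta.$$

**Step 6: the second moment.** Cover $\mathbb B$ by $O(h^{-d})$ cubes of a grid of side $h$. Let $Y_j$ be the integral of $vv'/f_0$ over the $j$-th cube. Each $Y_j$ is centred and bounded by $C\ell^2\eta^2h^d$. It depends only on the marked points, of the two independent processes, within distance $3h$ of its cube.

Sorting the cubes by their indices modulo $8$ gives $8^d$ classes, within each of which the $Y_j$ are independent. Hölder's inequality across classes and Hoeffding's lemma within each class yield
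$$\mathbb E\exp\Big(n\sum_jY_j\Big)\le\exp\big(Cn^2\ell^4\eta^4h^d\big)\le\exp\big(C\epsilon^4N^2h^{4s+d}\big)=e^{C\epsilon^4}\le\frac32 .$$
By Step 1,
$$\mathcal R_n\ge\frac{\ell\delta}2\gtrsim\ell\wedge\frac{\ell L^2N^{-4s/(4s+d)}}{\Delta^2}.$$
Together with (B.3), this proves the theorem. ∎

## References

[1] D. Al Mohamad and A. Boumahdaf. Semiparametric two-component mixture models when one component is defined through linear constraints. *IEEE Trans. Inform. Theory* 64 (2018).

[2] V. I. Arnold and B. A. Khesin. *Topological Methods in Hydrodynamics*. Springer, 1998.

[3] P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50 (1988).

[4] L. Birgé and P. Massart. Estimation of integral functionals of a density. *Ann. Statist.* 23 (1995).

[5] G. Blanchard, G. Lee and C. Scott. Semi-supervised novelty detection. *J. Mach. Learn. Res.* 11 (2010).

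[6] L. Bordes, C. Delmas and P. Vandekerkhove. Semiparametric estimation of a two-component mixture model where one component is known. *Scand. J. Statist.* 33 (2006).

[7] D. Do, H. Nguyen, K. Nguyen and N. Ho. Minimax optimal rate for parameter estimation in multivariate deviated models. *NeurIPS* (2023). arXiv:2301.11808.

[8] S. Gadat, J. Kahn, C. Marteau and C. Maugis-Rabusseau. Parameter recovery in two-component contamination mixtures: the $L^2$ strategy. *Ann. Inst. H. Poincaré Probab. Statist.* 56 (2020). arXiv:1604.00306.

[9] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[10] B. Laurent. Efficient estimation of integral functionals of a density. *Ann. Statist.* 24 (1996).

[11] B. Laurent. Adaptive estimation of a quadratic functional of a density by model selection. *ESAIM Probab. Stat.* 9 (2005).

[12] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28 (2000).

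[13] R. K. Patra and B. Sen. Estimation of a two-component mixture model with applications to multiple testing. *J. R. Stat. Soc. B* 78 (2016).

[14] J. V. Ryff. Extreme points of some convex subsets of $L^1(0,1)$. *Proc. Amer. Math. Soc.* 18 (1967).

[15] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[16] Y. Zhu, A. Fjeldsted, D. Holland, G. Landon, A. Lintereur and C. Scott. Mixture proportion estimation beyond irreducibility. *ICML* (2023). arXiv:2306.01253.
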